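# A Dimension-Free Cheeger Inequality for Symmetric Nonnegative Matrix Factorization

Claude

*Autonomous unpublished manuscript*

## Abstract

Symmetric nonnegative matrix factorization (SymNMF) is used for clustering because it becomes a graph partitioning problem when its factor is required to be orthogonal. Practical algorithms drop this requirement. In this paper, we prove that doing so loses at most a universal constant factor, for every graph and every number $K$ of clusters. We round any nonnegative factor to exactly $K$ disjoint clusters without looking at the data, so the guarantee applies to the unknown mean in stochastic SymNMF. This yields a Cheeger inequality for the $K$-way normalized cut with no eigengap assumption and no dependence on $K$, which is impossible for the spectral relaxation. The constant-factor bound extends to ordinary nonnegative matrix factorization. We also show that the suitably normalized SymNMF objective can be minimized within a factor $O(\log K)$ in polynomial time, and that this order is optimal under the Small-Set Expansion Hypothesis. Finally, we give graphs on which every SymNMF minimizer recovers almost all labels while spectral clustering does no better than chance.

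## 1 Introduction

Given a nonnegative similarity matrix on $N$ nodes, symmetric nonnegative matrix factorization (SymNMF) fits it by $XX^T$, where $X\in\mathbb R^{N\times K}$ is entrywise nonnegative. The columns of $X$ are then read as $K$ clusters. When the similarity matrix $Z$ is random and is observed through samples, Lu, Hong and Wang [1] formulate the task as

$$\min_{X\ge0}\ f(X)=\tfrac12\,\mathbb E\,\|XX^T-Z\|_F^2, \tag{1}$$

and give a splitting method that converges to its stationary points.

The purpose of solving (1) is to find clusters. The usual justification is due to Ding, He and Simon [3]. Under the additional constraint $X^TX=I$, the columns have disjoint supports, and (1) is a partitioning problem. Dropping nonnegativity from that problem gives spectral clustering, and dropping orthogonality gives SymNMF. Kuang, Ding and Park [4] argued from examples and experiments that the second relaxation is better and does not depend on an eigengap. This advantage is also the motivation given in [1].

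Higher-order Cheeger inequalities measure the cost of dropping nonnegativity, and that cost grows with $K$. To our knowledge, the cost of dropping orthogonality has not been determined. We show that it is bounded by an absolute constant.

**Related Works.** Splitting methods for SymNMF converge to stationary points [1, 2, 5]. Stationarity alone says nothing about clusters, since $X=0$ is stationary. Spurious local minima exist [6], and exact minimization is strongly NP-hard already for $K=2$ [7]. Osting, White and Oudet [8] identified orthogonal SymNMF with minimizing the sum of the Dirichlet eigenvalues of a partition. Recovery guarantees for variants of SymNMF are known under block models [9, 10]. Our bounds assume no such model.

For the spectral relaxation, Lee, Oveis Gharan and Trevisan [11] find $K$ disjoint sets of conductance $O(\sqrt{\lambda_{2K}\log K})$, where $\lambda_j$ is the $j$th smallest Laplacian eigenvalue; see also [12]. Li [13] recently proved a sharp higher-order Cheeger inequality. The logarithm can be removed for planar graphs or under an eigengap, but the noisy hypercube shows that it is necessary in general [11].

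We use several earlier ideas. Cutoffs in the directions of an orthonormal embedding come from [11], and the non-leading part of local Gram matrices also plays a role in [13]. Our random labels are a smoothed form of correlated sampling [14, 15], which Barak et al. [16] used to round nonnegative vector solutions of unique games. Tensoring to reduce collisions appears in [17].

**Contributions of This Paper.** The main results are as follows.

- Every nonnegative factor can be rounded to an orthogonal one, with exactly $K$ columns, at a constant-factor loss (Theorem 1). Hence SymNMF satisfies a Cheeger inequality with absolute constants (Corollary 1). An analogous bound holds for two-factor nonnegative matrix factorization (Theorem 2).
- Stochastic SymNMF admits global guarantees under only a mean and variance assumption (Theorem 3). The polynomial-time approximation ratio is $O(\log K)$, and this order is optimal under the Small-Set Expansion Hypothesis (Theorem 4).
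- On an explicit family of graphs, the accuracy of SymNMF tends to one while that of spectral clustering tends to zero (Theorem 5).

Complete proofs follow the references, in the supplemental materials.

## 2 Randomized Rounding for SymNMF

### 2.1 Main Assumptions

Let $1\le K\le N$. The samples $\widehat Z^{(1)},\widehat Z^{(2)},\dots$ are independent copies of the symmetric random matrix $Z$. We assume the following.

- A1) Mean: $\mathbb E\widehat Z^{(i)}=\overline Z$.
- A2) Variance: $\mathbb E\|\widehat Z^{(i)}-\overline Z\|_F^2\le\sigma^2$.
- A3) Normalization: $\overline Z$ is entrywise nonnegative and $\|\overline Z\|_2\le1$.

A3 holds when each sample is a normalized adjacency matrix $D^{-1/2}WD^{-1/2}$, as in the document clustering experiment of [1]. Any nonnegative mean satisfies A3 after scaling.

Throughout, $|\cdot|$ is the Euclidean norm, and $C$ is an absolute constant that may change between occurrences.

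### 2.2 The Problem Formulation for Graph Partitioning

Put $L=I-\overline Z$, so that $0\preceq L\preceq2I$. The *energy* of a vector or matrix with $N$ rows is $Q(X)=\operatorname{tr}(X^TLX)$. Define

$$\mathcal E(X)=\|XX^T-\overline Z\|_F^2-\|\overline Z\|_F^2+K,\qquad \mathcal E^*=\min_{X\ge0}\mathcal E(X).$$

The functions $\mathcal E$ and $2f$ differ by a constant. Expanding the square gives

$$\mathcal E(X)=2Q(X)+\Delta(X),\qquad \Delta(X)\triangleq\|X^TX-I\|_F^2. \tag{2}$$

All approximation ratios below refer to $\mathcal E$ rather than $f$. This is the normalization of graph partitioning: at the normalized indicator matrix of a partition, $\mathcal E$ is twice the normalized cut.

The orthogonal problem is

$$\mathcal D^*=\min_{H\in\mathcal H}Q(H),\qquad \mathcal H=\{H\in\mathbb R^{N\times K}:H\ge0,\ H^TH=I\}. \tag{3}$$

The columns of any $H\in\mathcal H$ have disjoint supports. Thus $\mathcal D^*$ is the minimum of $\sum_l\lambda_{\min}(L_{S_l,S_l})$ over partitions into $K$ nonempty sets [8]. Clearly $\mathcal E^*\le2\mathcal D^*$. Our aim is the reverse inequality.

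It cannot be proved by moving $X$ to a nearby point of $\mathcal H$. Let the rows of $X$ be the indicators of all $R$-subsets of $\{1,\dots,K\}$, scaled so that the columns have unit norm. Then $\Delta(X)\le R^2$, but $\langle X,H\rangle\le K/\sqrt R$ for every $H\in\mathcal H$. For $1\ll R\ll\sqrt K$, the penalty per column vanishes although $X$ is almost orthogonal to every element of $\mathcal H$.

### 2.3 The Framework of the Rounding Method

The method extracts one cluster from each direction in which the rows concentrate. It obtains the remaining clusters by splitting some of these and by cutting the other nodes into small random cells.

Fix $\theta=2^{-10}$ and write $\operatorname{clip}(z)=\min\{1,\max\{0,z\}\}$.

**Whitening.** Let $F\in\mathbb R^{N\times k}$ consist of the left singular vectors of $X$ whose squared singular values are at least $1/2$. Write its $i$th row as $r_iu_i$, with $r_i\ge0$ and $|u_i|=1$. Nodes with $r_i=0$ are ignored until the last step. We call $r_i^2$ the *mass* of node $i$, and put $\mathrm{Ball}(c)=\{i:|u_i-c|\le\theta\}$.

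**Heavy Directions.** Call $u_i$ *heavy* if $\mathrm{Ball}(u_i)$ has mass at least $\theta^2$. Choose a maximal family $c_1,\dots,c_h$ of heavy directions at mutual distance greater than $10\theta$. Let $v_a$ be the mass-weighted mean of the $u_i$ over $\mathrm{Ball}(c_a)$, and set

$$\rho(u)=\min\{1,|u-v_1|,\dots,|u-v_h|\}.$$

Around $c_a$, consider the two shells $\{i:\big||u_i-c_a|-R\big|<\theta\}$ with $R\in\{2\theta,4\theta\}$. Let $R_a$ be the radius whose shell has the smaller value of $\sum_i r_i^2\rho(u_i)^2$. Define

$$\chi_a(u)=\operatorname{clip}\frac{R_a-|u-c_a|}{\theta},\qquad \chi_0(u)=\min_{a}\operatorname{clip}\frac{|u-c_a|-R_a}{\theta},$$

with $\chi_0=1$ if $h=0$. The nonnegative vectors $q_1,\dots,q_h,g\in\mathbb R^N$ given by

$$q_{a,i}=r_i\chi_a(u_i),\qquad g_i=r_i\chi_0(u_i)\rho(u_i) \tag{4}$$

have disjoint supports. The vector $q_a$ will be split with probability

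$$\pi_a=2\sum_iq_{a,i}^2|u_i-v_a|^2. \tag{5}$$

### 2.4 Implementation of the Rounding Algorithm

**The Splitting Step.** Let $\bar u_a$ be the mean of the $u_i$ with weights $q_{a,i}^2$. Let $B_a$ have rows $q_{a,i}(u_i-\bar u_a)$, so that its columns are orthogonal to $q_a$. Draw a column of $B_a$ with probability proportional to its squared norm, and normalize it to a unit vector $z$.

The path $\cos(s)\,q_a/|q_a|+\sin(s)\,z$ joins a nonnegative vector to a nonpositive one. It therefore contains a unit vector $y$ whose positive and negative parts satisfy $|y^+|=|y^-|$. The step returns $\sqrt2y^+$ and $\sqrt2y^-$.

**The Cell Step.** Let $n$ be the number of nodes with $g_i>0$. For each of them, let $\hat x_i$ be the normalized $i$th row of $X$, and let $w_i=(u_i^+,u_i^-)\in\mathbb R_+^{2k}$. Form the nonnegative unit vectors

$$p_i=\hat x_i^{\otimes2}\otimes w_i^{\otimes t},\qquad t=40\theta^{-2}. \tag{6}$$

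We also use a *signed mode*, whose input $X=F$ has $K$ orthonormal columns of arbitrary sign. In that mode $p_i=w_i^{\otimes t}$ with $t=\lceil40\theta^{-2}\ln(eK)\rceil$.

For $s=1,2,\dots$, independently draw a coordinate $\omega_s$ from the distribution $\nu(\omega)=n^{-1}\sum_ip_i(\omega)^2$ and a uniform $\zeta_s\in(0,1)$. Put

$$\tau_s=2\sqrt{n\nu(\omega_s)\zeta_s},\qquad z_{is}=p_i(\omega_s)/\tau_s.$$

With $\alpha(z)=\operatorname{clip}(z-1)$ and $\beta(z)=\operatorname{clip}(2-2z)$, define

$$\varphi_i(s)=\alpha(z_{is})\prod_{s'<s}\beta(z_{is'}). \tag{7}$$

Each sequence $\varphi_i$ has at most one nonzero entry. The *cells* are the nonzero vectors $y_s=(g_i\varphi_i(s))_i$, and they have disjoint supports. Cell $s$ will be selected with probability $\pi'_s=\min\{1,128|y_s|^2\}$.

**Algorithm 1** Rounding a SymNMF factor

1. Compute $F$, $q_a$, $g$ and $\pi_a$.
2. If $|g|^2\le\Delta(X)$, use no cells. Otherwise repeat the cell step until $\sum_s\pi'_s\ge2|g|^2$.
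3. Place half-open intervals of lengths $\pi_a$ and $\pi'_s$ end to end. Select those that meet $\zeta+\mathbb Z$, for a uniform $\zeta\in[0,1)$. This is systematic sampling [22].
4. Collect the two vectors of the splitting step for each selected $a$, the vector $q_a/|q_a|$ for each other $a$, and $y_s/|y_s|$ for each selected $s$.
5. If there are more than $K$ vectors, keep any $K$. While there are fewer, add the coordinate vector of an unused node. If no node is unused, replace a vector supported on at least two nodes by two coordinate vectors from its support.
6. Output the resulting $H\in\mathcal H$.

The tensors need not be formed. To sample from $\nu$, choose $i$ uniformly and sample each tensor factor independently. Each draw has $z_{is}\ge1$ with probability $1/(4n)$, so all $\varphi_i$ are determined after $O(n\log(2n))$ draws in expectation. Algorithm 1 thus uses one singular value decomposition and an expected polynomial number of real operations. Its constants are chosen for a short proof and are far too large for practical use.

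## 3 Performance Analysis

The analysis has two main ingredients. First, the labels (7) turn nonnegative unit vectors into disjoint cells while increasing squared distances by only a constant factor in expectation. Second, the expected overlap of the labels of nodes $i$ and $j$ is at most a small multiple of $\langle\hat x_i,\hat x_j\rangle^2$, unless $u_i$ and $u_j$ are close. The weighted sum of these squares is controlled by the Frobenius penalty in (2). This replaces the union bound over $K$ directions that costs a logarithm in spectral rounding.

**Theoretical Results.** The first theorem is our main result.

**Theorem 1** *For every nonnegative $X\in\mathbb R^{N\times K}$, Algorithm 1 returns a random $H\in\mathcal H$, whose law depends only on $X$, such that for every $\overline Z$ satisfying A3,*

$$\mathbb E\,Q(H)\le C\,Q(X)+12\,\|X^TX-I\|_F^2 .$$

*In particular, $\mathbb E\,\mathcal E(H)\le C\,\mathcal E(X)$, and*

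$$\tfrac12\mathcal E^*\le\mathcal D^*\le C\,\mathcal E^*.$$

Thus an approximation algorithm for either SymNMF or problem (3) gives one for the other, with the same ratio up to an absolute constant.

For a weighted graph, let $\phi(S)=\operatorname{cut}(S)/\operatorname{vol}(S)$. The normalized cut of a partition is $\operatorname{Ncut}=\sum_{l=1}^K\phi(S_l)$. Let $\operatorname{Ncut}^*$ be its minimum over partitions into $K$ nonempty sets.

**Corollary 1** *Let $\overline Z=D^{-1/2}WD^{-1/2}$ for a weighted graph with positive degrees. From any $X\ge0$, one can compute a random partition into exactly $K$ nonempty sets with $\mathbb E\operatorname{Ncut}\le C\sqrt{K\mathcal E(X)}$. Consequently,*

$$\frac{\mathcal E^*}{2K}\ \le\ \frac{\operatorname{Ncut}^*}{K}\ \le\ C\sqrt{\frac{\mathcal E^*}{K}}.$$

As in the classical Cheeger inequality, long cycles show that the square root is necessary.

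The theorem also gives a meaning to the stationary points computed in [1, 2, 5]. Their clustering quality can be certified from a $K\times K$ matrix, without knowing $\overline Z$.

**Corollary 2** *Suppose A1–A3 hold and $X$ is a stationary point of (1). Then Algorithm 1 gives $\mathbb E\,Q(H)\le C\,(K-\|X^TX\|_F^2)$.*

Splitting methods introduce a second factor and then force the two factors to agree. If both are nonnegative, neither agreement nor symmetry of the data is needed for a constant-factor bound.

**Theorem 2** *Let $A\in\mathbb R^{N_1\times N_2}$ be nonnegative with $\|A\|_2\le1$, and let $K\le N_1+N_2$. For nonnegative $U,V$ with $K$ columns, put*

$$\mathcal E(U,V)=\|UV^T-A\|_F^2-\|A\|_F^2+K.$$

*There are nonnegative $U^\circ,V^\circ$ of the same sizes, each with at most one nonzero entry per row, such that $\mathcal E(U^\circ,V^\circ)\le C\,\mathcal E(U,V)$.*

We now return to the stochastic problem. As in the aggregate rule of [1], let $Z_T=T^{-1}\sum_{i\le T}\widehat Z^{(i)}$. Put $e_T=\sigma\sqrt{K/T}+\sigma^2/T$.

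**Theorem 3** *Suppose A1–A3 hold.*

1. *Let $X\ge0$ minimize $\|XX^T-Z_T\|_F^2$ up to an additive error $\epsilon$. Then Algorithm 1 applied to $X$ gives $\mathbb E\,Q(H)\le C(\mathcal D^*+\epsilon+e_T)$.*
2. *Let $H_0$ be the output of the signed mode on $K$ leading eigenvectors of $Z_T$. Let $X\ge0$ satisfy $\|XX^T-Z_T\|_F\le\|H_0H_0^T-Z_T\|_F$. Then*
$$\mathbb E\,\mathcal E(X)\le C\ln(eK)\,(\mathcal E^*+e_T).$$

The matrix $Z_T$ need not satisfy A3. In the second statement, $X$ may be $H_0$ itself or the best iterate of any SymNMF solver started there. The logarithmic loss in rounding eigenvectors is the phenomenon studied in [11–13], and we do not claim it as new. We derive it from the proof of Theorem 1 to keep the paper self-contained.

The ratio cannot be improved by another efficient method, even without noise.

**Theorem 4** *Assume the Small-Set Expansion Hypothesis [18] and $\mathrm P\ne\mathrm{NP}$. There is an absolute $c>0$ such that, for every sufficiently large fixed $K$, no polynomial-time algorithm finds, for every rational $\overline Z$ satisfying A3, an $X\ge0$ with*

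$$\mathcal E(X)\le c\ln K\cdot\mathcal E^*+K/2000.$$

## 4 Comparison with Spectral Clustering

The comparison in this section is analytical.

**Data Set Description.** Fix $0<\epsilon\le1/2$ and $M\ge K\ge2$. The node set is $\{1,\dots,K\}\times\{0,1\}^M$. Let $P$ be the transition matrix on $\{0,1\}^M$ that flips each bit independently with probability $\epsilon/4$, and let

$$\overline Z=\Big((1-\epsilon)I+\frac{\epsilon}{K}\mathbf 1\mathbf 1^T\Big)\otimes P. \tag{8}$$

This matrix is symmetric and doubly stochastic. The planted clusters $\{l\}\times\{0,1\}^M$ have conductance below $\epsilon$. The bits form a slowly varying background shared by all clusters.

**Algorithms Comparison.** Spectral clustering labels a node by its row in a matrix of leading eigenvectors. For SymNMF we use the customary rule, which labels a node by a largest entry in its row of $X$.

**Theorem 5** *The following statements hold for the graph (8).*

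1. *Consider any partition into $K$ nonempty sets that assigns the same label to nodes on which the leading $M+1$ eigenvectors agree. Under any matching of labels, it classifies exactly a fraction $1/K$ of the nodes correctly. Moreover, $\operatorname{Ncut}/K\ge1-K^{-\epsilon/4}$.*
2. *Let $X\ge0$ satisfy $\mathcal E(X)\le\mathcal E^*+\delta\epsilon K$, where $0\le\delta\le1$. Up to a permutation of labels, the largest-entry rule misclassifies at most a fraction $C(\sqrt\delta+K^{-1/8})$ of the nodes.*

Since $M$ is arbitrary, using any prescribed number of additional eigenvectors does not help.

## 5 Conclusion

SymNMF and Dirichlet graph partitioning have the same optimal value up to a universal constant, and solutions can be transferred in both directions. As a relaxation, SymNMF is therefore tighter than the spectral one by a factor that can grow with $K$. Under the Small-Set Expansion Hypothesis, efficient algorithms cannot realize this advantage on every input. Any factor with a small objective value, however it was computed, does yield a good partition. Finding a rounding rule with a small constant remains open.

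# Supplemental Materials

## A Preliminary Lemmas

For $r\in\mathbb R_+^N$ and vectors $\psi_i$, let $r\psi$ denote the matrix with rows $r_i\psi_i$. Define

$$\mathcal A_r(\psi)=\tfrac12\sum_{i,j}\overline Z_{ij}r_ir_j|\psi_i-\psi_j|^2.$$

This quantity is nonnegative and nondecreasing in each $r_i$.

**Lemma 1** *We have*

$$Q(r\psi)=\sum_ir_i(Lr)_i|\psi_i|^2+\mathcal A_r(\psi). \tag{9}$$

*In particular, $Q(r\psi)=Q(r)+\mathcal A_r(\psi)$ if all $|\psi_i|=1$. If all $|\psi_i|\le1$, then $Q(r\psi)\le2Q(r)+2\mathcal A_r(\psi)$.*

*Proof.* Expanding the squares gives (9). For the last claim, consider the unit vectors $\psi_i'=(\psi_i/\sqrt2,\sqrt{1-|\psi_i|^2/2})$. The function $\sqrt{1-s^2/2}$ is $1/\sqrt2$-Lipschitz on $[0,1]$, so $|\psi_i'-\psi_j'|\le|\psi_i-\psi_j|$. Since $L\succeq0$,

$$\tfrac12Q(r\psi)\le Q(r\psi')\le Q(r)+\mathcal A_r(\psi).\qquad\square$$

**Lemma 2** *There is an absolute $\gamma\in[1/16,1]$ such that, for any nonnegative unit vectors $p_i$, the labels (7) satisfy*

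$$\mathbb E|\varphi_i|^2=\gamma,\qquad \mathbb E|\varphi_i-\varphi_j|^2\le8|p_i-p_j|^2,\qquad \mathbb E\langle\varphi_i,\varphi_j\rangle\le\langle p_i,p_j\rangle.$$

*Proof.* Consider one draw $(\omega,\tau)$, and write $z_i=p_i(\omega)/\tau$, $\alpha_i=\alpha(z_i)$ and $\beta_i=\beta(z_i)$. For each $\omega$, the joint law has density $2\tau/(4n)$ on $0<\tau<2\sqrt{n\nu(\omega)}$. For larger $\tau$, every $z_i$ is at most $1/2$. Hence, for any function $\Phi$ of the $z_i$ that vanishes when all $z_i\le1/2$,

$$\mathcal I[\Phi]\triangleq4n\,\mathbb E\Phi=\sum_\omega\int_0^\infty\Phi\cdot2\tau\,d\tau.$$

Substituting $z=p_i(\omega)/\tau$ and using $|p_i|=1$ gives

$$\kappa_\alpha\triangleq\mathcal I[\alpha_i^2]=\int_0^\infty\frac{2\alpha(z)^2}{z^3}dz\in[\tfrac14,1],\qquad \kappa_\beta\triangleq\mathcal I[1-\beta_i^2]=\int_0^\infty\frac{2(1-\beta(z)^2)}{z^3}dz\in[1,4].$$

Neither value depends on $i$.

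For a scalar $p>0$, the derivative $\partial_p\alpha(p/\tau)$ has squared norm $2\int\alpha'(z)^2dz/z=2\ln2$ in $L^2(2\tau\,d\tau)$. The corresponding value for $\beta$ is $8\ln2$. Integrate in $p$, apply Minkowski's inequality, and sum over $\omega$ to obtain

$$\delta_\alpha\triangleq\mathcal I[(\alpha_i-\alpha_j)^2]\le2|p_i-p_j|^2,\qquad \delta_\beta\triangleq\mathcal I[(\beta_i-\beta_j)^2]\le6|p_i-p_j|^2.$$

The draws are independent, so summing a geometric series gives

$$\mathbb E\langle\varphi_i,\varphi_j\rangle=\frac{\mathcal I[\alpha_i\alpha_j]}{\mathcal I[1-\beta_i\beta_j]}=\frac{\kappa_\alpha-\delta_\alpha/2}{\kappa_\beta+\delta_\beta/2}. \tag{10}$$

Taking $i=j$ gives $\gamma=\kappa_\alpha/\kappa_\beta$. It follows that

$$\mathbb E|\varphi_i-\varphi_j|^2=\frac{\kappa_\alpha\delta_\beta+\kappa_\beta\delta_\alpha}{\kappa_\beta(\kappa_\beta+\delta_\beta/2)}\le\delta_\alpha+\delta_\beta.$$

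Finally, $\alpha_i\alpha_j\ne0$ requires $\tau<\min\{p_i(\omega),p_j(\omega)\}$. The numerator in (10) is therefore at most $\sum_\omega\min\{p_i(\omega),p_j(\omega)\}^2\le\langle p_i,p_j\rangle$, and the denominator is at least one. $\square$

**Lemma 3** *The objects of Sections 2.3 and 2.4 satisfy the following.*

1. *$\theta^2\le|q_a|^2\le2$ and $\pi_a\le\min\{1,6\theta^{-2}\|B_a\|_F^2\}$.*
2. *$h+\sum_a\pi_a+2|g|^2\ge k$.*
3. *$\sum_{j\in\mathrm{Ball}(u_i)}g_j^2\le2^{-11}$ for every $i$.*
4. *Each of $\sum_aQ(q_a)$, $\sum_aQ(B_a)$ and $Q(g)$ is at most $50\theta^{-2}Q(F)$.*

*Proof.* We have $\sum_ir_i^2u_iu_i^T=I_k$. If $c$ is a unit vector and $|u_i-c|\le1/2$, then $\langle u_i,c\rangle\ge7/8$. The nodes within distance $1/2$ of $c$ therefore have total mass at most $2$.

(1) The cutoff $\chi_a$ equals one on $\mathrm{Ball}(c_a)$ and vanishes beyond distance $4\theta$ from $c_a$. This gives the bounds on $|q_a|^2$. Since $|v_a-c_a|\le\theta$, we also have $\pi_a\le100\theta^2\le1$.

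Jensen's inequality on $\mathrm{Ball}(c_a)$ gives $\|B_a\|_F^2\ge\theta^2|v_a-\bar u_a|^2$. Thus

$$\pi_a/2=\|B_a\|_F^2+|q_a|^2|v_a-\bar u_a|^2\le3\theta^{-2}\|B_a\|_F^2.$$

(2) Let $\Pi$ be the projection onto the orthogonal complement of $v_1,\dots,v_h$. Since $|\Pi u_i|\le\rho(u_i)$,

$$\sum_ir_i^2\rho(u_i)^2\ge\operatorname{tr}\Pi\ge k-h.$$

The $2h$ candidate shells are disjoint, so the chosen shells carry at most half of this sum. At a node outside the chosen shells, one of $\chi_0,\dots,\chi_h$ equals one. The term of that node is then either equal to $g_i^2$ or at most $q_{a,i}^2|u_i-v_a|^2$. Hence $(k-h)/2\le|g|^2+\sum_a\pi_a/2$.

(3) If $u_i$ is not heavy, the sum is below $\theta^2$. Otherwise $u_i$ is within $10\theta$ of some $c_a$, by maximality. Then $\rho\le12\theta$ on $\mathrm{Ball}(u_i)$, and the sum is at most $288\theta^2\le2^{-11}$.

(4) On the unit sphere, consider the three maps

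$$u\mapsto(\chi_a(u))_{a\ge1},\qquad u\mapsto\big(\chi_a(u)(u-\bar u_a)\big)_{a\ge1},\qquad u\mapsto\chi_0(u)\rho(u).$$

Their values have norm at most one. Each block is $3/\theta$-Lipschitz, and at most one block is nonzero at any point. Each map is therefore $5/\theta$-Lipschitz. Lemma 1 bounds each of the three energies by

$$2Q(r)+50\theta^{-2}\mathcal A_r(u)\le50\theta^{-2}Q(F).\qquad\square$$

## B Proof of Theorem 1 and Its Corollaries

Write $\Sigma=X^TX$ and $\Delta=\Delta(X)$, and let $x_i$ be the $i$th row of $X$. Each eigenvalue of $\Sigma$ below $1/2$ contributes at least $1/4$ to $\Delta$. Also, $F=XJ$ for a matrix $J$ with $\|J\|_2^2\le2$. Therefore

$$K-k\le4\Delta,\qquad Q(F)\le2Q(X),\qquad g_i\le r_i\le\sqrt2\,|x_i|. \tag{11}$$

We treat the signed mode, in which $\Delta=0$ and $k=K$, at the same time.

**Step 1: Collisions are rare.** Suppose $|g|^2>\Delta$, so that cells are used. We claim that

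$$\Gamma\triangleq\sum_{i,j}g_i^2g_j^2\langle p_i,p_j\rangle\le2^{-10}|g|^2. \tag{12}$$

By Lemma 3(3), the pairs with $|u_i-u_j|\le\theta$ contribute at most $2^{-11}|g|^2$. A coordinatewise comparison gives

$$\tfrac12|u_i-u_j|^2\le|w_i-w_j|^2\le|u_i-u_j|^2.$$

So every other pair satisfies $\langle w_i,w_j\rangle^t\le e^{-t\theta^2/4}$.

For the features (6), these other pairs contribute at most

$$e^{-10}\sum_{i,j}g_i^2g_j^2\langle\hat x_i,\hat x_j\rangle^2=e^{-10}\|G\|_F^2,\qquad G\triangleq\sum_ig_i^2\hat x_i\hat x_i^T.$$

By (11), $0\preceq G\preceq2\Sigma$. Since $\operatorname{tr}G=|g|^2$,

$$\|G\|_F^2\le2\langle G,\Sigma\rangle\le2|g|^2+2\|G\|_F\sqrt\Delta\le2|g|^2+\tfrac12\|G\|_F^2+2\Delta.$$

Thus $\|G\|_F^2\le8|g|^2$, and (12) follows from $8e^{-10}<2^{-11}$.

In the signed mode, the other pairs contribute at most $(eK)^{-10}|g|^4$. Since $|g|^2\le K$, (12) holds again.

**Step 2: There are enough cells.** Put $S=\sum_s\min\{|y_s|^2,1/128\}$, so that $\sum_s\pi_s'=128S$. Because $0\le\varphi_i(s)\le1$, Lemma 2 gives

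$$\mathbb E\sum_s|y_s|^2\ge|g|^2/16,\qquad \mathbb E\sum_s|y_s|^4\le\Gamma.$$

For $m\ge0$ we have $\min\{m,1/128\}\ge m-32m^2$. Together with (12), this gives $\mathbb ES\ge|g|^2/32$.

Since $S\le|g|^2$ always, the event $S\ge|g|^2/64$ has probability at least $1/64$. This is the stopping condition in line 2 of Algorithm 1.

**Step 3: The cells have small energy.** By (9) and Lemma 2, one trial satisfies

$$\mathbb E\sum_sQ(y_s)=\gamma Q(g)+\mathbb E\mathcal A_g(\varphi)\le Q(g)+8\mathcal A_g(p).$$

For numbers $b_l\in[0,1]$ we have $1-\prod_lb_l\le\sum_l(1-b_l)$. Applied to the inner products of the tensor factors, this gives

$$|p_i-p_j|^2\le2|\hat x_i-\hat x_j|^2+t|u_i-u_j|^2.$$

Lemma 1 and (11) give $\mathcal A_g(\hat x)\le2Q(X)$ and $\mathcal A_g(u)\le Q(F)$. Hence

$$\mathcal A_g(p)\le4Q(X)+tQ(F),$$

where the first term is absent in the signed mode.

Energies are nonnegative, so conditioning on the stopping event multiplies their expectation by at most $64$. Given the cells, the selected normalized cells have expected energy

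$$\sum_s\pi_s'\,Q(y_s)/|y_s|^2\le128\sum_sQ(y_s).$$

By Lemma 3(4), their total expected energy is at most $C_1t\,Q(X)$ for an absolute $C_1$.

**Step 4: The heavy directions have small energy.** In the splitting step,

$$Q(y)=Q(y^+)+Q(y^-)+2(y^+)^T\overline Zy^-\ge Q(y^+)+Q(y^-).$$

The vectors $q_a/|q_a|$ and $z$ are an orthonormal basis of a plane containing $y$. Since $L\succeq0$, we have $Q(y)\le Q(q_a)/|q_a|^2+Q(z)$. Moreover, $\mathbb EQ(z)=Q(B_a)/\|B_a\|_F^2$. If $B_a=0$, then $\pi_a=0$ and no split occurs.

By Lemma 3(1), the expected energy contributed by index $a$ is at most

$$\theta^{-2}\big(2Q(q_a)+12Q(B_a)\big).$$

By Lemma 3(4), the sum over $a$ is at most $700\theta^{-4}Q(F)$.

**Step 5: Few vectors are missing.** Condition on the cells, and let $m$ be the number of vectors collected in line 4. Systematic sampling selects each interval with probability equal to its length. It also makes $m$ equal to the floor or the ceiling of its mean

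$$\bar m=h+\sum_a\pi_a+\sum_s\pi_s'.$$

By Lemma 3(2), $\bar m\ge k$ if cells are used, and $\bar m\ge k-2\Delta$ otherwise. The function $(K-\cdot)_+$ is affine between consecutive integers, so (11) gives

$$\mathbb E(K-m)_+=(K-\bar m)_+\le6\Delta.$$

Line 5 can always be carried out because $K\le N$. A coordinate vector has energy at most one, so each missing vector costs at most two. Discarding vectors does not increase the energy.

Combining Steps 3–5 gives $\mathbb EQ(H)\le C_2t\,Q(X)+12\Delta$ for an absolute $C_2$. For the features (6), $t$ is an absolute constant, which proves the first claim of Theorem 1. The other claims follow from (2). In the signed mode, we have proved

$$\mathbb EQ(H)\le C\ln(eK)\,Q(F). \tag{13}$$

$\square$

**Proof of Corollary 1.** We use the standard sweep lemma [11, Lemma 2.2]. For every nonzero $x\ge0$, some nonempty upper level set $S$ of $D^{-1/2}x$, contained in the support of $x$, satisfies

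$$\phi(S)\le\sqrt{2Q(x)/|x|^2}. \tag{14}$$

Applying this to the columns of $H$ gives $K$ disjoint sets with $\sum_l\phi(S_l)\le\sqrt{2KQ(H)}$.

Add all remaining nodes to a set of largest volume. The cut of the enlarged set is at most the sum of the other cuts, so its conductance is at most the sum of the other conductances. Thus $\operatorname{Ncut}\le2\sqrt{2KQ(H)}$. Theorem 1 and Jensen's inequality give the upper bound.

For the lower bound, evaluate (2) at the matrix with columns $D^{1/2}\mathbf 1_{S_l}/\sqrt{\operatorname{vol}(S_l)}$ for an optimal partition. $\square$

**Proof of Corollary 2.** Since $\nabla f(X)=2(XX^T-\overline Z)X$,

$$\mathcal E(X)=K-\|X^TX\|_F^2+\langle\nabla f(X),X\rangle.$$

The last term vanishes at a stationary point, by complementary slackness. Apply Theorem 1. $\square$

## C Proof of Theorem 2

Write $E=\mathcal E(U,V)$. Without changing $UV^T$, rescale the columns so that $|U_l|^2=|V_l|^2=n_l$, setting both to zero if one is zero. Let $s_l=U_l^TAV_l\le n_l$. By nonnegativity,

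$$E=\langle U^TU,V^TV\rangle-2\sum_ls_l+K\ge\sum_l(n_l^2-2s_l+1)\ge2\sum_l(n_l-s_l). \tag{15}$$

Define the entrywise geometric means

$$U'=\sqrt{U\circ(AV)},\qquad V'=\sqrt{V\circ(A^TU)}.$$

The Cauchy–Schwarz inequality gives $(U'^TU')_{lm}^2\le(U^TU)_{lm}(V^TA^TAV)_{lm}$. Summing and using $A^TA\preceq I$, we get $\|U'^TU'\|_F^2\le\langle U^TU,V^TV\rangle$. Since $\|U'\|_F^2=\sum_ls_l$, it follows that $\Delta(U')\le E$. In the same way, $\Delta(V')\le E$.

Now put

$$\overline Z=\begin{pmatrix}0&A\\A^T&0\end{pmatrix},\qquad X=\frac1{\sqrt2}\begin{pmatrix}U'\\V'\end{pmatrix},\qquad X_0=\frac1{\sqrt2}\begin{pmatrix}U\\V\end{pmatrix}.$$

Then A3 holds. Convexity gives $\Delta(X)\le E$, and (15) gives $Q(X_0)\le E/2$.

A geometric mean lies between its two arguments, so

$$\|U'-U\|_F^2\le\|AV-U\|_F^2\le2\sum_l(n_l-s_l)\le E.$$

The same holds for $V'$. Hence $Q(X)\le2Q(X_0)+4\|X-X_0\|_F^2\le5E$. Theorem 1 yields an $H\in\mathcal H$ with $Q(H)\le CE$.

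Write a column of $H$ as $(a;b)$. If both parts are nonzero, use $a/|a|$ and $b/|b|$ as columns of $U^\circ$ and $V^\circ$. Since $2|a||b|\le1$, their contribution to $\mathcal E(U^\circ,V^\circ)$ is

$$2-\frac{2a^TAb}{|a||b|}\le2(1-2a^TAb),$$

which is twice the energy of the column. If one part is zero, use two zero columns. The contribution and the energy then both equal one. Thus $\mathcal E(U^\circ,V^\circ)\le2Q(H)$. $\square$

## D Proof of Theorem 3

Put $\xi=\|Z_T-\overline Z\|_F$. By A1 and A2, $\mathbb E\xi^2\le\sigma^2/T$, so $\mathbb E(\xi\sqrt K+\xi^2)\le e_T$.

Let $\mathcal E_T$ be $\mathcal E$ with $Z_T$ in place of $\overline Z$. By (2), $\|XX^T\|_F\le\sqrt K+\sqrt{\mathcal E(X)}$. Hence, for every $X$,

$$|\mathcal E_T(X)-\mathcal E(X)|\le2\xi\|XX^T\|_F\le\tfrac12\mathcal E(X)+2\xi\sqrt K+2\xi^2.$$

Consequently, $\mathcal E_T(X)\le\mathcal E_T(X')+\epsilon$ implies

$$\mathcal E(X)\le3\mathcal E(X')+2\epsilon+8(\xi\sqrt K+\xi^2). \tag{16}$$

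For the first statement, take $X'$ to be a minimizer of (3), and apply Theorem 1 conditionally on $X$.

For the second, let $F$ and $F_*$ consist of $K$ leading eigenvectors of $Z_T$ and $\overline Z$, respectively. Their variational characterizations give

$$Q(F)\le Q(F_*)+\langle Z_T-\overline Z,\ FF^T-F_*F_*^T\rangle\le\mathcal D^*+\xi\sqrt{2K}.$$

Apply (13) conditionally on the samples, and then (16) with $X'=H_0$ and $\epsilon=0$. The claim follows from $\mathcal D^*\le C\mathcal E^*$. $\square$

## E Proof of Theorem 4

Normalize graphs to have total volume one. We use the main hardness theorem of Raghavendra, Steurer and Tulsiani [19]. Under the Small-Set Expansion Hypothesis, for all sufficiently small $\epsilon>0$, all $K$ and all $\eta>0$, it is NP-hard to distinguish the following cases for a weighted graph.

- Yes: there are $K$ disjoint sets of volume $1/K$ and conductance at most $2\epsilon$.
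- No: every nonempty $S$ satisfies $\phi(S)\ge1-\operatorname{vol}(S)^{\epsilon/4}-\eta/\operatorname{vol}(S)$.

In [19], the first bound is $\epsilon+o(\epsilon)$. The second is stated with the expansion profile of the Gaussian graph of correlation $1-\epsilon/2$. By hypercontractivity [21], that profile is at least $1-v^{\epsilon/4}$ at volume $v$.

Take $K$ large, $\epsilon=32/\ln K$, $\eta=1/(4\sqrt K)$ and $c=10^{-6}$. Suppose that an algorithm as in the theorem exists. We use it to grow a set $R$, starting from $R=\emptyset$.

While $\operatorname{vol}(R)<K^{-1/2}$, form the normalized adjacency matrix and set the rows and columns in $R$ to zero. Round its entries down symmetrically to rationals, with relative error at most $\epsilon$. The resulting matrix satisfies A3. Denote its energy by $Q_R$, and keep $Q$ for the original graph.

Run the algorithm on this matrix. For each output column $x$, examine the upper level sets of $D^{-1/2}x$ outside $R$. If some nonempty level set $S$ satisfies

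$$\operatorname{vol}(S)\le30/\sqrt K,\qquad\phi(S)\le0.1, \tag{17}$$

add one such set to $R$. Otherwise answer No. If $\operatorname{vol}(R)$ reaches $K^{-1/2}$, answer Yes. There are at most $N$ rounds.

**The No case.** An answer Yes would give a set $R$ with $K^{-1/2}\le\operatorname{vol}(R)\le31K^{-1/2}$ and $\phi(R)\le0.1$. But for large $K$, every set of such volume satisfies

$$\phi(R)\ge\tfrac34-(31/\sqrt K)^{8/\ln K}>0.1.$$

So the answer is No.

**The Yes case.** In every round, the normalized indicators of the $K$ given sets have total $Q_R$-energy at most

$$K\big(2\epsilon+2\operatorname{vol}(R)+\epsilon\big)\le4\epsilon K.$$

Thus $\mathcal E^*\le8\epsilon K$, and the output satisfies $\mathcal E(X)\le K/1000$.

The vector $e=D^{1/2}\mathbf 1$ has unit norm, so $|X^Te|^2\le\|X^TX\|_2\le2\sqrt K$. By (2) and Markov's inequality, some column $x$ satisfies

$$2Q_R(x)+(|x|^2-1)^2\le0.003,\qquad\langle x,e\rangle^2\le6/\sqrt K.$$

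Let $x'$ be $x$ with the entries in $R$ set to zero. Since $Q_R(x)\ge|x-x'|^2+Q(x')$, we have $|x'|^2\ge0.9$ and $Q(x')\le0.0015$.

We now truncate as in [20]. Put $m=\langle x',e\rangle$ and $x''=(x'-e/(5m))^+$. Then

$$|x''|^2\ge|x'|^2-2/5\ge1/2,\qquad Q(x'')\le Q(x').$$

By Markov's inequality, the support of $x''$ has volume at most $5m^2\le30/\sqrt K$. Applying (14) to $x''$ gives a level set satisfying (17). Every round therefore succeeds, and the answer is Yes.

This decides an NP-hard problem in polynomial time, a contradiction. $\square$

## F Proof of Theorem 5

We use two standard consequences of hypercontractivity on $\{0,1\}^M$, with the uniform probability measure [21, Chapter 9].

- A set $S$ of measure $v$ satisfies $\mathbb E[\mathbf 1_S\,P\mathbf 1_S]\le v^{2/(2-\epsilon/2)}\le v^{1+\epsilon/4}$.
- The part of a function $x$ of Fourier degree at most three has squared $L^2$ norm at most $27\|x\|_{L^{4/3}}^2\le27\|x\|_{L^1}\|x\|_{L^2}$.

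Functions of the bits alone of Fourier degree $b$ have $\overline Z$-eigenvalue $(1-\epsilon/2)^b$. Functions of degree $b$ with mean zero in the cluster coordinate have eigenvalue $(1-\epsilon)(1-\epsilon/2)^b$.

**First statement.** The leading $M+1$ eigenvectors depend only on the bits. Each part therefore has the form $\{1,\dots,K\}\times S_l$, and the fraction classified correctly is exactly $1/K$. If $v_l$ is the measure of $S_l$, then by concavity

$$\operatorname{Ncut}\ge K-\sum_lv_l^{\epsilon/4}\ge K(1-K^{-\epsilon/4}).$$

**Second statement.** Let $H$ be the normalized indicator matrix of the planted clusters, and let $\Sigma=X^TX$. Evaluating (2) at $\sqrt{1-\epsilon}\,H$ gives

$$\mathcal E^*\le(2\epsilon-\epsilon^2)K. \tag{18}$$

Thus $\mathcal E(X)\le2K$, which implies $\|\Sigma\|_2\le3\sqrt K$ and $\operatorname{tr}\Sigma\le3K$.

Let $\Pi_0$ be the projection onto functions of the bits alone of degree at most three. Put $e=\mathbf 1/\sqrt N$. Averaging over the cluster coordinate is a contraction in every $L^p$, so the second fact above gives $|\Pi_0x|^2\le27\langle x,e\rangle|x|$ for $x\ge0$. Summing over columns,

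$$\|\Pi_0X\|_F^2\le27\,|X^Te|\,\|X\|_F\le81K^{3/4}. \tag{19}$$

On mean-zero functions of the cluster coordinate alone, $L=\epsilon I$. Let $\Pi_1$ be the projection onto the orthogonal complement of these functions and of the range of $\Pi_0$. On the range of $\Pi_1$, every eigenvalue of $L$ is at least

$$\min\{1-(1-\epsilon)(1-\epsilon/2),\ 1-(1-\epsilon/2)^4\}\ge5\epsilon/4.$$

Hence $L\succeq\epsilon I+(\epsilon/4)\Pi_1-\epsilon\Pi_0$, and (2) gives

$$\mathcal E(X)\ge(2\epsilon-\epsilon^2)K+\|\Sigma-(1-\epsilon)I\|_F^2+\tfrac\epsilon2\|\Pi_1X\|_F^2-2\epsilon\|\Pi_0X\|_F^2. \tag{20}$$

Put $\eta=\sqrt\delta+K^{-1/8}\le2$. Write $\widetilde X=X/\sqrt{1-\epsilon}=HA+R$, where $A=H^T\widetilde X\ge0$ is a $K\times K$ matrix. The columns of $R$ lie in the range of $\Pi_0+\Pi_1$. By (18)–(20),

$$\|R\|_F^2\le C\eta^2K,\qquad\|\widetilde X^T\widetilde X-I\|_F^2\le C\eta^2K.$$

Since $\widetilde X^T\widetilde X=A^TA+R^TR$, we obtain $\|A^TA\|_F^2\le(1+C\eta)K$ and $\|A\|_F^2\ge(1-C\eta)K$. Therefore $\Delta(A)\le C\eta K$.

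Let $a_j=\sum_lA_{jl}^2$, $b_l=\sum_jA_{jl}^2$ and $m_j=\max_lA_{jl}^2$. All terms of

$$\|A^TA\|_F^2=\sum_{j,j',l,l'}A_{jl}A_{jl'}A_{j'l}A_{j'l'}$$

are nonnegative. Keeping those with $j=j'$ bounds the sum below by $\sum_ja_j^2$. Keeping those with $j=j'$ or $l=l'$ bounds it below by $\sum_ja_j(a_j-m_j)+\sum_lb_l^2$. Consequently,

$$\sum_j(a_j-1)^2+\sum_ja_j(a_j-m_j)+\sum_l(b_l-1)^2\le2\Delta(A)\le C\eta K. \tag{21}$$

Call row $j$ *good* if $a_j\ge0.9$ and $a_j-m_j\le0.1$. By (21), all but $C\eta K$ rows are good. A good row has one entry, in a column $l(j)$, whose square is at least $0.8$. Its other squared entries are at most $0.1$.

If $n\ge2$ good rows share a column $l$, then $b_l-1\ge0.3n$. By (21), the map $j\mapsto l(j)$ is therefore injective after discarding at most $C\eta K$ further rows.

Finally, a node $i$ in a good cluster $j$ has row $\sqrt{K/N}\,A_{j,:}+R_{i,:}$ in $\widetilde X$. If a largest entry lies outside column $l(j)$, then

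$$|R_{i,:}|^2\ge\frac{K}{2N}\big(\sqrt{0.8}-\sqrt{0.1}\big)^2.$$

There are at most $C\eta^2N$ such nodes. Together with the discarded clusters, at most $C\eta N$ nodes are misclassified. $\square$
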